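# Nearly Tight Bounds for Preconditioning the Cholesky Pivot Blocks of a Primal-Dual Newton Method for Total-Variation Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the preconditioner of Dassios, Fountoulakis and Gondzio for isotropic total-variation problems on $p\times p$ images. Its block Cholesky factorization has dense pivot blocks, and we determine how far these can be compressed. Let $c$ be the regularization parameter, $\mu$ the pseudo-Huber parameter and $\rho$ the shift of the preconditioner. In the worst case over images, applying the cheapest linear preconditioner with condition number at most $\kappa\ge2$ for a pivot block takes
$$p\,\min\{p,\ 1+(c/\rho\mu)^{1/3}\kappa^{-1/2}\}$$
operations, up to powers of $\log p$ and not counting set-up. The lower bound is unconditional. The upper bound follows from a compression theorem that depends on the local anisotropy of the coefficients but not on their contrast.

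## 1. Introduction

In compressed sensing with isotropic Total-Variation (iTV), a $p\times p$ image is reconstructed by solving
$$\text{minimize}\quad c\,\psi_\mu(x)+\tfrac12\|Ax-b\|^2,\qquad \psi_\mu(x):=\sum_P\big((\mu^2+\|\partial_Px\|^2)^{1/2}-\mu\big).\tag{1.1}$$
The sum is over pixels $P=(i,j)$, and
$$\partial_Px:=(x_{i+1,j}-x_{ij},\ x_{i,j+1}-x_{ij})^\intercal ,$$
where a difference that leaves the image is zero.

Dassios, Fountoulakis and Gondzio [8] solve (1.1) by a primal-dual Newton Conjugate Gradients (pdNCG) method based on [5]. Their preconditioner $\tilde N$ is the Newton matrix with $A^\intercal A$ replaced by $\rho I$, $\rho>0$. Put $y_P:=\partial_Px$ and $D_P:=(\mu^2+\|y_P\|^2)^{-1/2}$, and let $g_P\in\mathbb R^2$, $\|g_P\|\le1$, be the dual variables. Then
$$u^\intercal\tilde Nu=c\sum_P(\partial_Pu)^\intercal Y_P\,\partial_Pu+\rho\|u\|^2,\qquad Y_P:=D_P\Big(I-\frac{D_P}2\big(g_Py_P^\intercal+y_Pg_P^\intercal\big)\Big).\tag{1.2}$$
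The signs are those for which $g_P=D_Py_P$ gives $\tilde N=c\nabla^2\psi_\mu(x)+\rho I$.

### 1.1. Brief description of the pivot blocks

Matrix $\tilde N$ is block tridiagonal, with one block for each line of pixels. We take the lines to be rows. The Cholesky recursion in Subsection 5.1 of [8] produces the *pivot blocks*
$$S_1=\tilde N_{11},\qquad S_i=\tilde N_{ii}-\tilde N_{i,i-1}S_{i-1}^{-1}\tilde N_{i-1,i},$$
which are written there as $L_iL_i^\intercal$. Equivalently,
$$\phi^\intercal S_i\phi=\min\{u^\intercal\tilde Nu:\ u=\phi\text{ on row }i,\ u=0\text{ on all later rows}\}.\tag{1.3}$$
In particular, $S_p$ is a discrete Dirichlet-to-Neumann map.

The pivot blocks are dense, which accounts for the $\mathcal O(p^4)$ cost of this factorization. A standard response is to approximate such blocks by banded or hierarchical matrices [7, 10]. We ask how cheap an approximation of $S_i^{-1}$ can be when every format is allowed.

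### 1.2. Known bounds

The condition number of $\tilde N$ is $\mathcal O(1+c/\rho\mu)$. Polynomial approximation of the inverse, as in Demko, Moss and Smith [9], therefore gives a banded matrix spectrally equivalent to $S_i^{-1}$. Its bandwidth is $\mathcal O(1+(c/\rho\mu)^{1/2})$.

For constant coefficients, the off-diagonal blocks of the pivots have small numerical rank [6]. For rough coefficients, the rank bounds of Bebendorf and Hackbusch [3] depend on the global ratio of the ellipticity constants, which degenerates as $\mu\to0$. Bebendorf [2] approximates Green's functions independently of the contrast, in specially chosen norms. Here we need spectral equivalence, for which the usual geometric splitting can require rank of order $(c/\rho\mu)^{1/2}$; see Remark 4.3.

One can also replace $\tilde N$ by a diagonally dominant matrix, as in [4]. The natural choice is the lagged diffusivity matrix of Vogel and Oman [15]. Its pivot blocks have preconditioners of cost $p\log^{\mathcal O(1)}p$ by the methods of Spielman and Teng [13]. However, the resulting bound on the condition number is of order $1+(c/\rho\mu)^{2/3}$. Polynomial acceleration would reduce it, but would need products with the dense matrix $S_i$.

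Regarding lower bounds, Kyng and Zhang [12] reduce general linear systems to total-variation matrices on general graphs. Their result is conditional on the difficulty of general systems and does not concern the pixel grid.

### 1.3. Contribution

We obtain two results, which match up to powers of $\log p$ for all $c,\rho,\mu>0$ and all target condition numbers $\kappa\ge2$.

First, we lower the exponent of $c/\rho\mu$ in the cost from $1/2$ to $1/3$. More generally, suppose that the local $2\times2$ tensors have condition number at most $a$, while their sizes vary arbitrarily. We prove that every pivot block then has a hierarchical preconditioner of rank $\mathcal O(\sqrt a\log^6p)$, with a splitting that depends on the coefficients.

Second, we construct images on which no linear preconditioner does better, apart from logarithms. This covers sparse, hierarchical, multilevel and transform-based formats alike. For the Huber function, the other smoothing discussed in [8], the same proofs show that the optimal exponent is $1/2$.

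### 1.4. Format of the paper and notation

Section 2 defines the cost and states the main theorem. Section 3 limits the interactions that can cross in the plane, and Section 4 derives the upper bound from this. Section 5 proves the lower bound, and Section 6 concludes. A graph lemma is proved in the appendix.

We write $\|\cdot\|$ for the Euclidean and spectral norms and $\|\cdot\|_F$ for the Frobenius norm. The nuclear norm is the sum of the singular values. Logarithms have base two, $p\ge2$, and the constants in $\mathcal O(\cdot)$ and $\Omega(\cdot)$ are absolute. The *cell* of a pixel $P$ consists of $P$, its lower and right neighbours, and the edges from $P$ to them.

## 2. Cost of a preconditioner

A *linear algorithm* starts from $p$ inputs. Each step computes $\alpha t+\beta t'$, where $t,t'$ are inputs or earlier results and $\alpha,\beta$ are real constants. The results of $p$ designated steps are the outputs. The *cost* of a $p\times p$ matrix $Z$ is the least number of steps of a linear algorithm for $\phi\mapsto Z\phi$. A nonsingular matrix has cost between $p$ and $p^2$.

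A symmetric positive definite matrix $Z$ is a *$\kappa$-preconditioner* for $S$ if $\lambda_{max}(ZS)\le\kappa\,\lambda_{min}(ZS)$. Both $Z$ and its algorithm may depend on $S$ in any way.

**Theorem 2.1.** *Let $c,\rho,\mu>0$ and $\kappa\ge2$, and put*
$$K:=\Big(\frac c{\rho\mu}\Big)^{2/3},\qquad r:=\min\Big\{p,\ 1+\sqrt{K/\kappa}\Big\}.$$

*(i) For every image $x$ and all dual variables with $\|g_P\|\le1$, every pivot block of $\tilde N$ has a $\kappa$-preconditioner of cost $\mathcal O(pr\log^7p)$.*

*(ii) There is an image $x$ such that, for $\tilde N=c\nabla^2\psi_\mu(x)+\rho I$, every $\kappa$-preconditioner for $S_p$ has cost $\Omega(pr/\log p)$.*

The number $K$ measures the anisotropy that remains after the shift. If $y_P$ is small then $Y_P$ is nearly isotropic, and if $y_P$ is large then $\rho$ dominates $cY_P$. The worst case lies in between.

**Lemma 2.2.** *We have $0\preceq Y_P\preceq2D_PI$, and for every $u$,*
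$$c\sum_PD_P\|\partial_Pu\|^2\le8K\,u^\intercal\tilde Nu .$$

*Proof.* The eigenvalues of $Y_P$ lie between $D_P(1-D_P\|y_P\|)$ and $2D_P$. Since $1-D_P^2\|y_P\|^2=\mu^2D_P^2$, they are at least $\mu^2D_P^3/2$.

If $\mu^2D_P^2\ge1/K$, then $cD_P\le Kc\mu^2D_P^3$. Otherwise $cD_P\le c/(\mu\sqrt K)=K\rho$. In both cases
$$cD_PI\preceq K(2cY_P+\rho I).$$
The claim follows by summing and using $\sum_P\|\partial_Pu\|^2\le8\|u\|^2$. ∎

## 3. Crossing interactions

In this section and the next we consider the more general matrix $N$ defined by
$$u^\intercal Nu=\sum_P(\partial_Pu)^\intercal T_P\,\partial_Pu+\rho\|u\|^2,\qquad 0<\lambda_{max}(T_P)\le a\,\lambda_{min}(T_P),\tag{3.1}$$
where the $T_P$ are symmetric and $\rho>0$. Nothing is assumed about the relative sizes of different $T_P$.

We fix a pivot block $S=S_i$ of $N$ and call the pixels of row $i$ *terminals*. They are ordered cyclically, from left to right and then back to the first. Let $G$ be the graph formed by the cells of rows $1,\dots,i$. It is connected and planar, its degrees are at most four, and the terminals lie on its outer face.

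### 3.1. Cosines between sets of terminals

For disjoint sets $J,F$ of terminals, define $S_J^F$ by
$$\phi^\intercal S_J^F\phi:=\min\{\chi^\intercal S\chi:\ \chi=\phi\text{ on }J,\ \chi=0\text{ outside }J\cup F\}.$$
Thus the values on $F$ are free.

If $I,J,F$ are disjoint, then $S^F_{I\cup J}$ has diagonal blocks $S_I^F$ and $S_J^F$ and an off-diagonal block $H$. We call the singular values of $(S_I^F)^{-1/2}H(S_J^F)^{-1/2}$ *cosines*. The number of cosines greater than $\epsilon$ is denoted by $\nu_\epsilon(I,J\,|\,F)$. It is symmetric in $I$ and $J$.

We have $S_J^{F\cup I}=S_J^F-H^\intercal(S_I^F)^{-1}H$. Hence $\nu_\epsilon(I,J\,|\,F)\le k$ if and only if
$$S_J^{F\cup I}\succeq(1-\epsilon^2)S_J^F\quad\text{on a subspace of codimension at most }k.$$
Let $L,B,R$ be disjoint, and compare $S_R^{L\cup B}$ with $S_R^L$ and then $S_R^L$ with $S_R^\emptyset$. Intersecting the two subspaces gives
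$$\nu_{\epsilon''}(L\cup B,R\,|\,\emptyset)\le\nu_\epsilon(L,R\,|\,\emptyset)+\nu_{\epsilon'}(B,R\,|\,L),\qquad \epsilon'':=(\epsilon^2+\epsilon'^2)^{1/2}.\tag{3.2}$$

### 3.2. The crossing inequality

Two distant sets of terminals can have many large cosines, because high contrast allows many insulated wires between them. The next lemma shows that two such bundles can cross only if the anisotropy is large.

We use the theorem of Abraham, Bartal and Neiman [1] in the following weakened form. *Every connected graph with $n$ vertices and positive edge lengths has a random spanning tree in which, for each edge, the expected tree distance between its ends is $\mathcal O(\log^2n)$ times its length.* Such trees are familiar as preconditioners [13]. Here a tree serves only to find a cut.

**Lemma 3.1.** *Let $I_1,I_2,I_3,I_4$ be nonempty sets of terminals that lie in four disjoint arcs, in this cyclic order. Let $F$ be disjoint from $I_1\cup I_3$, and let $F'$ be disjoint from $I_2\cup I_4$. For $0<\epsilon<1$,*
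$$\min\{\nu_\epsilon(I_1,I_3\,|\,F),\ \nu_\epsilon(I_2,I_4\,|\,F')\}=\mathcal O(\sqrt a\,\epsilon^{-2}\log^2p).$$

*Proof.* Let $k\ge1$ be the minimum. Take the first $k$ pairs of singular vectors for $(I_1,I_3\,|\,F)$, undo the scaling, and extend them to images of least energy. This gives images $f_1,\dots,f_k$ and $f_1',\dots,f_k'$ with
$$f_h^\intercal Nf_h=f_h'^\intercal Nf_h'=1,\qquad (f_h^\intercal Nf'_l)_{h,l}=\Gamma,$$
where $\Gamma$ is diagonal with diagonal entries greater than $\epsilon$.

Call a pixel free if it lies in $F$ or above row $i$. The vectors $Nf_h$ and $Nf_h'$ vanish at free pixels. At the other pixels, $f_h$ vanishes outside $I_1$ and $f_h'$ vanishes outside $I_3$.

Construct $2k$ more images in the same way from $(I_2,I_4\,|\,F')$. Let $\mathbf u(P)\in\mathbb R^{4k}$ list the values of all these images at $P$.

We first choose a tree. For an edge $e=PP'$ of $G$ put $\alpha_e:=\|\mathbf u(P)-\mathbf u(P')\|$. For a cell put $\beta_P:=\|T_P\partial_P\mathbf u\|_F$, where $\partial_P\mathbf u$ is a $2\times4k$ matrix. By (3.1),
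$$\|\partial_P\mathbf u\|_F\,\beta_P\le\sqrt a\ \mathrm{trace}\big((\partial_P\mathbf u)^\intercal T_P\partial_P\mathbf u\big).$$
The traces sum to at most $4k$. Therefore
$$\sum_P\beta_P\sum_{e\text{ in the cell of }P}\alpha_e\le4\sqrt2\,k\sqrt a .$$
Increase the $\alpha_e$ slightly, so that they are positive and this sum is at most $6k\sqrt a$.

For a spanning tree $\mathcal T$ with lengths $\alpha_e$, let $d_P$ be the sum of the tree distances from $P$ to the other pixels of its cell. By [1] we can choose $\mathcal T$ so that the numbers $q_P:=\beta_Pd_P$ satisfy
$$q:=\sum_Pq_P=\mathcal O(k\sqrt a\log^2p).\tag{3.3}$$

We now choose a cut. By Lemma A.1 there is a vertex set $X$ that separates one of the two pairs and has capacity $w\le16+48\sqrt q$. By symmetry we may assume that $I_1\subseteq X$ and $I_3\cap X=\emptyset$. Call a cell *split* if it has pixels both inside and outside $X$. Every split cell has an edge leaving $X$, so
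$$\#\{\text{tree edges leaving }X\}+\sum_{P\text{ split}}\min\{1,q_P\}\le w.\tag{3.4}$$

Let $1_X$ denote multiplication by the indicator of $X$. The vanishing properties above give
$$(1_Xf_h)^\intercal Nf_l'=\Gamma_{hl},\qquad f_h^\intercal N(1_Xf_l')=0 .$$
We subtract these identities. The terms with $\rho$ cancel, and so do those of the cells that are not split. With $\mathbf f=(f_1,\dots,f_k)$ and $\mathbf f'=(f'_1,\dots,f'_k)$ we obtain
$$\Gamma=\sum_{P\text{ split}}\Big[\big(\partial_P(1_X\mathbf f)\big)^\intercal T_P\partial_P\mathbf f'-\big(T_P\partial_P\mathbf f\big)^\intercal\partial_P(1_X\mathbf f')\Big].\tag{3.5}$$

It remains to approximate (3.5) by a matrix of low rank. Select one end of each tree edge leaving $X$, and all pixels of the split cells with $q_P>1$. By (3.4), at most $3w$ pixels are selected.

Consider a split cell with $q_P\le1$. One of its edges leaves $X$, so the tree path between the ends of that edge contains a selected pixel $P^*$. Every pixel of the cell is within tree distance $d_P$ of $P^*$. Hence the values of $\mathbf u$ on the cell are within $d_P$ of $\mathbf u(P^*)$.

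In the factors $\partial_P(1_X\mathbf f)$ and $\partial_P(1_X\mathbf f')$ of this cell, replace $\mathbf f$ and $\mathbf f'$ by their values at $P^*$. Each factor changes by at most $2\sqrt2\,d_P$ in Frobenius norm. The term of the cell in (3.5) therefore changes by at most $4\sqrt2\,d_P\beta_P\le6q_P$ in nuclear norm.

After these replacements, the columns of all first terms in (3.5) lie in the span of the values of $\mathbf f$ at the selected pixels. The rows of all second terms lie in the corresponding span for $\mathbf f'$. Thus $\Gamma$ is within nuclear distance $6w$ of a matrix of rank at most $6w$.

All $k$ singular values of $\Gamma$ exceed $\epsilon$, so $(k-6w)\epsilon\le6w$. Together with (3.3), this gives
$$k\epsilon\le12w=\mathcal O\big(k^{1/2}a^{1/4}\log p\big),$$
which is the claim. ∎

## 4. Preconditioning

Lemma 3.1 allows us to find a weakly coupled splitting of the terminals by bisection.

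**Lemma 4.1.** *Let $J$ be a set of at least four terminals and let $0<\eta<1$. There is a partition $J=L\cup R$ with $|L|,|R|\le6|J|/7$ and*
$$\nu_\eta(L,R\,|\,\emptyset)=\mathcal O(\sqrt a\,\eta^{-2}\log^4p).$$

*Proof.* Put $\epsilon:=\eta/(2\sqrt{\log p})$, and let $k_0\ge1$ be the bound of Lemma 3.1 for this $\epsilon$. Divide $J$ into four consecutive groups whose sizes differ by at most one. Each group has at least $|J|/7$ elements. By Lemma 3.1 we can name them $L,B,R,B'$, in cyclic order, so that $\nu_\epsilon(L,R\,|\,\emptyset)\le k_0$.

While $|B|\ge2$, divide $B$ into nearly equal halves, so that $L,B_1,B_2,R$ are in cyclic order. Lemma 3.1 gives
$$\nu_\epsilon(B_1,R\,|\,L)\le k_0\qquad\text{or}\qquad\nu_\epsilon(L,B_2\,|\,R)\le k_0 .$$
In the first case move $B_1$ from $B$ to $L$. Otherwise move $B_2$ from $B$ to $R$. When one element of $B$ remains, move it to $L$; in this case $\nu_\epsilon(B,R\,|\,L)\le1$. Then treat $B'$ in the same way, with the roles of $L$ and $R$ exchanged.

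Counting the initial choice, there are at most $3+2\log|J|\le4\log p$ stages. By (3.2), after $h$ stages we have $\nu_{\epsilon\sqrt h}(L,R\,|\,\emptyset)\le hk_0$. The claim follows. ∎

We now apply this splitting recursively. At each level the off-diagonal block is scaled before it is compressed, as in the structured incomplete factorizations of Xia and Xin [17].

**Theorem 4.2.** *Let $N$ satisfy (3.1) and let $0<\epsilon\le1$. Every pivot block $S$ of $N$ has a $(1+\epsilon)$-preconditioner of cost $\mathcal O(p\sqrt a\,\epsilon^{-2}\log^7p)$.*

*Proof.* Put $\eta:=\epsilon/(40\log p)$, and let $k=\mathcal O(\sqrt a\,\epsilon^{-2}\log^6p)$ be the bound of Lemma 4.1. We define an approximate inverse $Z_J$ of the principal submatrix $S_J^\emptyset$. For $|J|\le3$ it is the exact inverse.

For larger $J$, take the partition of Lemma 4.1, put $\Delta:=S_L^\emptyset\oplus S_R^\emptyset$, and write
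$$\Delta^{-1/2}S_J^\emptyset\Delta^{-1/2}=I+E .$$
The nonzero eigenvalues of $E$ are the nonzero cosines and their negatives. They exceed $-1$, because $S$ is positive definite. Let $E_0$ be the spectral part of $E$ for the eigenvalues outside $[-\eta,\eta]$, and put
$$Q:=\Delta^{-1/2}(I+E_0)^{-1/2}\Delta^{1/2}.$$
Then $Q-I$ has rank at most $2k$, and
$$(1-\eta)\Delta\preceq Q^\intercal S_J^\emptyset Q\preceq(1+\eta)\Delta .$$
Define $Z_J:=Q(Z_L\oplus Z_R)Q^\intercal$.

Starting from all terminals, the recursion has depth $d\le5\log p$. By induction, the resulting matrix $Z$ satisfies
$$(1-\eta)^dS^{-1}\preceq Z\preceq(1+\eta)^dS^{-1}.$$
The ratio of the two factors is at most $1+\epsilon$. Multiplication by $Q$ or $Q^\intercal$ takes $\mathcal O(k|J|)$ steps, so the total cost is $\mathcal O(kpd)$. ∎

*Proof of Theorem 2.1(i).* Put $t:=\min\{1,\kappa/(32K)\}$, and define $N$ by the tensors $T_P:=c(Y_P+tD_PI)$. By Lemma 2.2, condition (3.1) holds with $a=3/t$, and
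$$\tilde N\preceq N\preceq(1+\kappa/4)\tilde N .$$
By (1.3) the same inequalities hold for the pivot blocks.

Apply Theorem 4.2 with $\epsilon=1/3$. Since $\frac43(1+\kappa/4)\le\kappa$, the result is a $\kappa$-preconditioner for the pivot block of $\tilde N$. Its cost is $\mathcal O(p(1+\sqrt{K/\kappa})\log^7p)$. If $r=p$, we use the exact inverse instead. ∎

The next example shows that the splitting has to depend on the image.

**Remark 4.3.** Let $L$ and $R$ be the left and right halves of the last row, and let $d(P)$ be the $\ell_\infty$ distance from its middle pixel. Take $x_P=\lambda\lfloor d(P)/3\rfloor$. As $\lambda\to\infty$, the tensors of nonconstant cells tend to zero, while the other tensors equal $I/\mu$. In the limit, $\tilde N$ decouples over the bands on which $x$ is constant.

Consider the bands $1,\dots,k$, where $k\le p/20$. The indicator of each band has energy $\mathcal O(\rho k)$. Its middle contour is a path from $L$ to $R$ with $\mathcal O(k)$ edges, each of weight $c/\mu$. Hence data equal to one at the left end of the band and zero at the right end have energy $\Omega(c/\mu k)$.

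Let $k$ be a sufficiently small multiple of $\min\{p,(c/\rho\mu)^{1/2}\}$. For large $\lambda$ we then have $S_L^R\preceq\frac14S_L^\emptyset$ on a subspace of dimension $k$. If $S_p\preceq\hat S\preceq2S_p$, it follows that $\hat S_L^\emptyset-\hat S_L^R$ is positive definite on this subspace. So the $(L,R)$ block of $\hat S$ has rank at least $k$.

## 5. Lower bound

We first explain the construction informally. When $\|y_P\|$ is of order $\mu\sqrt K$, the Hessian strongly favours perturbations $u$ for which $\partial_Pu$ is parallel to $y_P$. This imposes one linear relation on three neighbouring values of $u$.

We arrange these relations into an array that multiplies by a prescribed $k\times k$ matrix. The use of short linear relations to encode a matrix is in the spirit of [12]. Two signals cross by the usual device of forming their sum and subtracting. The point of the analysis is that the array works already for $K$ of order $k^2$.

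### 5.1. The image

Let $M$ be a $k\times k$ matrix with $\|M\|\le1$. Form a $2k\times4k$ matrix $C$ from $\frac18[M,\,-I]$ by inserting after each column its negative, and after each row a zero row. Then $\|C\|\le1/4$ and $|C_{ij}|\le1/8$. Put
$$\theta_{i,2j-1}:=\frac{C_{ij}}{1+C_{ij}},\qquad\theta_{i,2j}:=-C_{ij},$$
so that $|\theta_{il}|\le1/7$. For $v\in\mathbb R^{8k}$ define $z_j:=v_{2j-1}-v_{2j}$ and
$$s_{i0}:=0,\qquad s_{il}:=(1-\theta_{il})s_{i,l-1}+\theta_{il}v_l .$$
Two steps of this recursion give
$$s_{i,2j}=s_{i,2j-2}+C_{ij}z_j,\qquad s_{i,2j-1}=\frac{s_{i,2j}+C_{ij}v_{2j}}{1+C_{ij}}.\tag{5.1}$$
In particular, $s_{i,8k}=(Cz)_i$.

The image $U(v)$ contains a block made of the $3\times3$ tiles
$$\begin{pmatrix}v_l&v_l&v_l\\ s_{il}&v_l&v_l\\ s_{il}&s_{il}&\frac12(s_{i,l-1}+v_l)\end{pmatrix}.$$
The index $i=1,\dots,2k$ runs from top to bottom, and $l=1,\dots,8k$ runs *from right to left*. Below tile $(2k,l)$ we place the three values $v_l,v_l,v_l$, and these lie in the last row of the image. All other pixels are zero. We reserve one zero row above the block and one zero column, called a *margin*, on each side.

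Write $\theta=\theta_{il}$, $h=v_l-s_{i,l-1}$ and $v_0=0$. On tile $(i,l)$ the vectors $\partial_PU(v)$ are
$$\begin{pmatrix}h(\theta-1,\,0)&(0,0)&(0,\,v_{l-1}-v_l)\\ h(0,\,1-\theta)&h(\theta-1,\,0)&h(-\frac12,\,-1)\\ h(1-\theta,\,0)&h(1-\theta,\,\frac12-\theta)&h(\frac12,\,-\frac12)\end{pmatrix}.\tag{5.2}$$
Outside the tiles, the only vectors that can be nonzero are the following:

- $(0,v_{l-1}-v_l)$, at the third pixel of each triple in the last row;
- $(v_l,0)$, directly above the block;
- $(0,v_{8k})$ or $(0,(Cz)_i)$, in the left margin.

Let $\bar x:=U(2,1,2,1,\dots,2,1)$. For this vector all $z_j$ equal one. Hence $Cz=0$, and (5.1) gives $|s_{il}|\le2/7$, so that $h\ge5/7$. Inspection of (5.2) and the list shows two facts:
$$\partial_P\bar x=0\quad\text{or}\quad\tfrac12\le\|\partial_P\bar x\|\le4\qquad\text{for every }P,\tag{5.3}$$
$$\partial_PU(v)\in\mathbb R\,\partial_P\bar x\quad\text{for every }P,\qquad\text{whenever }Cz=0.\tag{5.4}$$

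The next lemma is a stable converse of (5.4). For an image $u$, let $\delta_P$ be the distance from $\partial_Pu$ to the subspace $\mathbb R\,\partial_P\bar x$.

**Lemma 5.1.** *Let $u$ agree with $U(v)$ on the last row of the block. Let $\delta^2$ be the sum of $\delta_P^2$ over the block and its margins. Then $\|Cz\|=\mathcal O(\sqrt k\,\delta)$.*

*Proof.* Consider tile $(i,l)$ and denote the values of $u$ on it by $u_{11},\dots,u_{33}$. Let $V_{il}$ be the value directly below position $(3,3)$, and put $H_{il}:=u_{31}$. Let $H_{i0}$ be the value in the right margin at the same height.

Let $\delta_{il}^2$ be the sum of $\delta_P^2$ over the tile, the pixel below $(3,2)$ and the pixel to the right of $(2,3)$. Then $\sum_{i,l}\delta_{il}^2\le2\delta^2$. Write $\simeq$ for equality up to $\mathcal O(\delta_{il})$.

At the pixel below $(3,2)$ we have $\partial_P\bar x=0$, so the value of $u$ there is $\simeq V_{il}$. At the pixel to the right of $(2,3)$ the vertical difference of $\bar x$ is zero, so the value there is $\simeq H_{i,l-1}$. The directions in (5.2) now give, in turn,
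$$u_{33}\simeq\tfrac12(V_{il}+H_{i,l-1}),\qquad u_{13}\simeq u_{23}\simeq2u_{33}-H_{i,l-1},$$
$$u_{31}\simeq u_{32}\simeq2(1-\theta_{il})u_{33}-(1-2\theta_{il})V_{il}.$$
For $i\ge2$ we have $u_{13}=V_{i-1,l}$. Therefore
$$V_{i-1,l}\simeq V_{il},\qquad H_{il}\simeq(1-\theta_{il})H_{i,l-1}+\theta_{il}V_{il}.\tag{5.5}$$

Put $z^i_j:=V_{i,2j-1}-V_{i,2j}$, so that $z^{2k}=z$. Put also $e_i:=H_{i,8k}-H_{i0}$. Combine the horizontal relations in (5.5) in pairs, as in (5.1). The coefficient of the earlier value of $H$ is then exactly one, so summation gives
$$e_i=(Cz^i)_i+\mathcal O\Big(\sum_l\delta_{il}\Big).$$
By the Cauchy–Schwarz inequality, the vector of these errors has norm $\mathcal O(\sqrt k\,\delta)$.

Next, let $\Pi_j$ retain the coordinates with index less than $j$. The vector with components $(Cz^i)_i-(Cz)_i$ equals
$$\sum_{j=2}^{2k}\Pi_jC(z^{j-1}-z^j).$$
By $\|C\|\le1$ and the vertical relations in (5.5), its norm is at most
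$$\mathcal O\Big(\sum_j\Big(\sum_l\delta_{jl}^2\Big)^{1/2}\Big)=\mathcal O(\sqrt k\,\delta).$$
We conclude that $\|e-Cz\|=\mathcal O(\sqrt k\,\delta)$.

Finally, every vertical difference of $u$ in a margin is bounded by the corresponding $\delta_P$. So is the difference between $H_{i,8k}$ and the adjacent value in the left margin, because $\partial_P\bar x=0$ there. Hence
$$\sum_{j=1}^k(e_{2j-1}-e_{2j})^2=\mathcal O(\delta^2).$$
The even components of $Cz$ are zero, and the claim follows. ∎

### 5.2. Recovering a matrix from its preconditioner

Assume that $K\ge1$ and $26k\le p$. Place $n_b:=\lfloor p/(24k+2)\rfloor$ blocks side by side, each with its own margins and its own matrix. From now on, $\bar x$ denotes the combined image and $M$ the block diagonal matrix formed from the $n_b$ matrices. We take
$$x:=\tau\bar x,\qquad\tau:=\mu\sqrt K,\qquad \tilde N=c\nabla^2\psi_\mu(x)+\rho I .$$
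Observe that $\mu\le\tau$, $c/\tau=\rho K$ and $c\mu^2/\tau^3=\rho$.

If $y_P\ne0$, then $Y_P$ has the eigenvalue $\mu^2D_P^3$ along $y_P$ and the eigenvalue $D_P$ across it. If $y_P=0$, then $Y_P=I/\mu$. By (5.3) we have $cD_P\ge\rho K/5$ everywhere, and $c\mu^2D_P^3\le8\rho$ where $y_P\neq0$. Consequently
$$u^\intercal\tilde Nu\ge\frac{\rho K}5\sum_P\delta_P^2\quad\text{for all }u,\qquad u^\intercal\tilde Nu\le65\rho\|u\|^2\quad\text{if all }\delta_P=0.\tag{5.6}$$

Let $\xi,\zeta\in\mathbb R^{n_bk}$. In each block, put the corresponding $k$ entries of $\xi$, followed by those of $\zeta$, in positions $1,5,9,\dots$ of $v$. Set the other entries of $v$ to zero. The odd components of the vectors $Cz$ are then the components of $(M\xi-\zeta)/8$.

Let $\Phi(\xi,\zeta)\in\mathbb R^p$ be the last row of the resulting image. The linear map $\Phi$ is injective and does not depend on $M$.

**Lemma 5.2.** *Let $Z$ be a $\kappa$-preconditioner for $S_p$. Partition $\Psi:=\Phi^\intercal Z^{-1}\Phi$ according to $(\xi,\zeta)$, and put $\hat M:=-\Psi_{22}^{-1}\Psi_{21}$. Then*
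$$\|\hat M-M\|=\mathcal O\big(k\sqrt{\kappa/K}\big).$$

*Proof.* Let $\mathcal E(\xi,\zeta)$ be the quadratic form of $\Phi^\intercal S_p\Phi$. By (1.3), (5.6) and Lemma 5.1 applied to every block,
$$\mathcal E(\xi,\zeta)\ge\Omega(\rho K/k)\,\|M\xi-\zeta\|^2 .\tag{5.7}$$

For $\zeta=M\xi$, use the combined image $U(v)$ as a trial image in (1.3). All its $\delta_P$ vanish, by (5.4). In each block, $(s_{i,2j})_i$ is the product of $C$ with a truncation of $z$. Also $v_{2j}=0$, so (5.1) shows that every vector $(s_{il})_i$ has norm at most $\|z\|$. The trial image therefore has squared norm $\mathcal O(k)\|\xi\|^2$, and (5.6) gives
$$\mathcal E(\xi,M\xi)\le\mathcal O(\rho k)\,\|\xi\|^2.\tag{5.8}$$

Scaling $Z$ does not change $\hat M$, so we may assume that $S_p\preceq Z^{-1}\preceq\kappa S_p$. For fixed $\xi$, the form of $\Psi$ is minimized at $\zeta=\hat M\xi$. Hence
$$\mathcal E(\xi,\hat M\xi)\le\kappa\,\mathcal E(\xi,M\xi).$$
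Combining this with (5.7) and (5.8) proves the claim. ∎

### 5.3. Counting linear algorithms

We use Warren's theorem [16] in the form given in [11]. *If $n_0\ge n_1$, then $n_0$ real polynomials of degree at most $d$ in $n_1$ variables take at most $(8edn_0/n_1)^{n_1}$ sign patterns in $\{-,0,+\}^{n_0}$.*

We also use a standard bound for random matrices [14, Theorem 4.4.5]. *There is an absolute constant $\gamma\ge1$ such that at least half of all $k\times k$ matrices with entries $\pm1$ have norm at most $\gamma\sqrt k$.*

*Proof of Theorem 2.1(ii).* Put $k:=\lfloor\gamma_0r\rfloor$, where $\gamma_0\le1/26$ is a small absolute constant. If $k<2$, the trivial lower bound $p$ suffices. Otherwise $K\ge1$, $26k\le p$ and $k\le2\gamma_0\sqrt{K/\kappa}$.

Let every block of $M$ have entries $\pm1/(\gamma\sqrt k)$ and norm at most one. The number of these entries is $n_0:=n_bk^2\ge pk/52$. The number of admissible matrices $M$ is at least
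$$2^{n_b(k^2-1)}\ge2^{3n_0/4}.$$

For small $\gamma_0$, Lemma 5.2 gives $\|\hat M-M\|\le1/(10\gamma)$, and thus
$$\|\hat M-M\|_F^2\le\frac{n_bk}{100\gamma^2}.$$
An entry in a diagonal block at which the signs of $\hat M$ and $M$ differ contributes at least $1/(\gamma^2k)$. So the signs differ in at most $n_0/100$ of the $n_0$ positions.

A Hamming ball of this radius has at most $2^{n_0/10}$ elements. If we choose one $\kappa$-preconditioner for each admissible $M$, we therefore obtain at least $2^{n_0/2}$ different sign patterns of $\hat M$ on these positions.

Suppose that all the chosen preconditioners have cost at most $\ell$. We may assume that $p\le\ell\le n_0/2$ and that every algorithm has exactly $\ell$ steps. There are at most $(p+\ell)^{2\ell+p}$ choices of operands and outputs. For each choice, the entries of $Z$ are polynomials of degree at most $\ell$ in the $2\ell$ constants.

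In the definitions of $\Psi$ and $\hat M$, replace both inverses by adjugates. For positive definite $Z$, this multiplies $\hat M$ by a positive number. The entries become polynomials of degree at most $p^2\ell$. By Warren's theorem and $n_0\le p^2$,
$$2^{n_0/2}\le(p+\ell)^{2\ell+p}\,(4ep^2n_0)^{2\ell}=2^{\mathcal O(\ell\log p)}.$$
Hence $\ell=\Omega(n_0/\log p)=\Omega(pr/\log p)$. ∎

We close the section with two consequences of the construction.

**Remark 5.3.** The images above have only $\mathcal O(pk)$ nonzero gradients, and they are exact solutions of problems of the form (1.1). Let $A_0$ be any matrix with orthonormal rows. Append at most one row to obtain a matrix $A$ with orthonormal rows whose row space contains $\nabla\psi_\mu(x)$. For $b:=A(x+c\nabla\psi_\mu(x))$, the gradient of (1.1) vanishes at $x$. Moreover $\|A_0u\|\le\|Au\|\le\|u\|$, so no restricted isometry constant increases. The lower bound thus holds at optimality, which is the regime analyzed in [8].

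**Corollary 5.4.** *Replace $Y_P$ in (1.2) by the Hessian of the Huber function,*
$$Y_P=\frac I\mu\quad\text{if }\|y_P\|\le\mu,\qquad Y_P=\frac1{\|y_P\|}\Big(I-\frac{y_Py_P^\intercal}{\|y_P\|^2}\Big)\quad\text{otherwise}.$$
*Then both bounds of Theorem 2.1 hold for the resulting matrix, with $K:=c/(\rho\mu)$.*

*Proof.* The conclusions of Lemma 2.2 hold with $D_P:=1/\mu$, which gives the upper bound. For the lower bound take $x:=4\mu\bar x$. By (5.3), all nonzero gradients have norm between $2\mu$ and $16\mu$. Hence (5.6) holds with $16$ in place of $5$. The rest of the proof is unchanged. ∎

## 6. Conclusions

We have determined, up to a factor $\mathcal O(\log^8p)$, the worst-case cost of applying a linear preconditioner for a pivot block of the iTV preconditioner in [8]. For a fixed condition number, the cost per unknown grows like $(c/\rho\mu)^{1/3}$ until it reaches that of a dense matrix. With Huber smoothing the exponent is $1/2$, so the choice of the pseudo-Huber function has a provable benefit for these blocks.

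The results concern one pivot block and do not count set-up. The construction of Section 4 can be carried out from $S_i$ by dense linear algebra. We have not shown how to compute it in time comparable to its application, or how to combine such approximations into a fast solver for the whole matrix $\tilde N$.

## Appendix A. A small cut

Let $G$ and $I_1,\dots,I_4$ be as in Lemma 3.1. Let $\mathcal T$ be a spanning tree of $G$, and let $q_P\ge0$ be numbers attached to the cells, with sum $q$.

We form a network on the vertices of $G$. Every edge of $\mathcal T$ has capacity one. In addition, for every edge of $G$ there is an *extra edge* with the same ends. Its capacity is $\min\{1,q_P\}$, where $P$ is the cell to which the edge belongs. The capacity of a vertex set is the total capacity of the edges leaving it.

**Lemma A.1.** *Some vertex set of capacity at most $16+48\sqrt q$ contains $I_1$ and avoids $I_3$, or contains $I_2$ and avoids $I_4$.*

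*Proof.* The *load* of a vertex is the total capacity of its extra edges. Each load is at most four, and the loads sum to at most $4q$.

Root $\mathcal T$ and process it from the leaves upward. Whenever a vertex and its remaining descendants have total load greater than one, mark the vertex and discard this subtree from further counts. At most $4q$ vertices are marked. Mark also all lowest common ancestors of marked vertices, which at most doubles their number.

Now delete the marked vertices from $\mathcal T$. Each remaining component has load at most one, and at most two tree edges leave it. Call these components and the single marked vertices *clusters*. Since degrees are at most four, there are at most $1+32q$ clusters. For every cluster, the tree edges leaving it and the extra edges touching it have total capacity at most eight.

Take a maximum flow from $I_1$ to $I_3$ and, separately, a maximum flow from $I_2$ to $I_4$. Let their values be $w_1$ and $w_2$. By the max-flow min-cut theorem it suffices to bound $\min\{w_1,w_2\}$, so we may assume that both exceed $16$.

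Decompose the flows into weighted simple paths. By planarity, every path of one flow shares a vertex with every path of the other. Call a path *internal* if it uses only tree edges and stays in one cluster. In either flow, the paths that meet a given cluster without being internal have total weight at most eight. The paths through a given vertex also have total weight at most eight.

We claim that there are no internal paths. Suppose that one flow has an internal path in a cluster. Every path of the other flow meets this cluster, so the internal paths of the other flow in it have weight greater than eight. Repeating the argument, the same holds for the first flow.

The internal paths of the first flow in this cluster cannot all share a vertex. By the Helly property of subtrees of a tree, two of them are disjoint. Every internal path of the other flow meets both, and therefore contains the tree path that joins them. This puts weight greater than eight through one vertex, a contradiction.

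Every pair of paths, one from each flow, meets in some cluster. Each flow has weight at most eight in each cluster. Hence
$$w_1w_2\le64(1+32q),$$
which proves the lemma. ∎
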